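# Pairwise Dependence Is Enough: The Exact Price of Dependent Tuples for Noisy Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Chakraborty and Mittal proposed to protect dependent tuples by calibrating noise to a sum of pairwise dependence coefficients. Later work replaced this rule by Wasserstein distances, Markov quilts and weak-dependence conditions, since pairs say little about a joint distribution. We prove that the pairwise rule is exactly right for the Gaussian mechanism on additive queries, provided the coefficients account for the adversary's side information about individual tuples. This holds for every prior, in every dimension, and under fully adaptive composition. It therefore covers histograms, noisy $k$-means and noisy gradient descent. Dependence multiplies a user's Gaussian privacy parameter by at most the sum of her coefficients, and for every prior this factor is the best possible. The same calibration gives pure dependent differential privacy with error of optimal order. For non-additive queries we show that the rule fails by an unbounded factor, although a square-root bound still holds.**

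## I. Introduction

Differential privacy (DP) limits how much an output depends on one tuple. When tuples are dependent, the output can also reveal a user's value through the tuples of her friends or relatives. A curator needs to know how much extra noise this requires, and whether the answer survives repeated queries.

Liu, Chakraborty and Mittal [1] gave a simple answer. They measured the dependence of tuple $j$ on tuple $i$ by a coefficient $\rho_{ij}\in[0,1]$, and replaced the sensitivity of a query $Q$ by

$$\sum_j \rho_{ij}\,\Delta Q_j .\tag{1}$$

They derived this rule for noisy copies of two tuples, and then asserted it for all databases and queries. That extension does not follow from the derivation. Formula (1) describes how the *mean* of a sum moves, whereas privacy concerns its whole distribution.

Subsequent general mechanisms accordingly use much more information. They need a coupling of the conditional distributions [5]–[7], or a bound on a user's joint influence on all tuples outside a small set [5], [8]. Composition is a separate difficulty: a mechanism can leak nothing when run once and reveal the database when run twice [8].

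We show that (1) is nevertheless the right answer for a large class of algorithms. Our contributions are as follows.

- **An exact law (main result).** For every prior, any adaptive sequence of Gaussian-perturbed additive queries obeys the usual Gaussian privacy accounting, with (1) in place of sensitivity (Theorem 2). No constant or logarithm is lost. We assume no graphical structure, no sign condition and no weakness of dependence. The resulting factor is optimal for each individual prior (Theorem 3).
- **Pure privacy.** Adding a heavy-tailed noise term gives pure dependent privacy. The error is that of ordinary pure DP, with (1) in place of sensitivity (Theorem 4).
- **The limits of pairwise calibration.** A non-additive query can leak without bound even when every user's coefficients sum to nearly 1 (Theorem 1). Still, if a user's coefficients sum to at most $K$, every $\epsilon$-DP mechanism leaks at most $O(K\sqrt\epsilon)$ about her, up to a logarithm (Theorem 5).

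The main proof divides the noise among the tuples, and keeps revising the division as the adversary learns. This happens only in the analysis. The curator runs the ordinary Gaussian mechanism.

## II. Preliminaries

A database is $D=(D_1,\dots,D_n)$, where $D_j$ lies in a finite set $\Omega_j$. A mechanism $\mathcal A$ is *$\epsilon$-DP* if $\Pr[\mathcal A(x)\in S]\le e^\epsilon\Pr[\mathcal A(x')\in S]$ for all events $S$ and all databases $x,x'$ differing in one tuple [2].

We write $|\cdot|$ for the Euclidean norm. For a query $Q$, let $\Delta Q_j$ be the largest change in $Q$ caused by changing tuple $j$. The *sensitivity* of $Q$ is $\Delta Q=\max_j\Delta Q_j$. The query is *additive* if

$$Q(D)=\sum_{j=1}^n\phi_j(D_j),\qquad \phi_j:\Omega_j\to\mathbb R^d .$$

The functions $\phi_j$ are arbitrary. Examples include histograms, the cluster sums and counts in a $k$-means iteration, and sums of clipped gradients.

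We use standard stochastic calculus [21]: Itô's formula, Girsanov's theorem, Lévy's characterization, the Dambis–Dubins–Schwarz time change, and strong existence for equations with Lipschitz coefficients.

## III. Adversarial Model

The coefficients must reflect what the adversary already knows.

*Example 1:* Let $D_1,D_2$ be independent fair bits, and let $D_3=\dots=D_n=D_1\oplus D_2$. Each other tuple is independent of $D_1$. Yet to an adversary who knows $D_2$, the database contains $n-2$ further copies of $D_1$.

Our adversary targets user $i$ and has two resources.

- **The prior.** It knows the joint distribution $P$ of the tuples.
- **Side information on individual tuples.** It may hold a separate observation of each tuple. We describe these by likelihoods $w_j:\Omega_j\to[0,\infty)$. This includes exact knowledge of any subset of the other tuples, as in [1], [4].

Under the hypothesis $D_i=a$, its belief about the database is

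$$P_a^w(x)\ \propto\ P(x)\,\mathbf 1[x_i=a]\prod_j w_j(x_j).$$

A triple $(w,a,b)$ with $a\ne b$ is *admissible* if $P_a^w$ and $P_b^w$ are both defined. We assume that $D_i$ is not constant. Once a triple is fixed, $\Pr_a$ and $\mathbb E_a$ refer to $D\sim P_a^w$ together with the randomness of the mechanism.

**Definition 1.** *A mechanism satisfies $(\epsilon,\delta)$-dependent differential privacy (DDP) for user $i$ if*
$$\Pr\nolimits_a[\mathcal A(D)\in S]\le e^\epsilon\Pr\nolimits_b[\mathcal A(D)\in S]+\delta$$
*for all admissible triples and all events $S$. When $\delta=0$ we write $\epsilon$-DDP.*

This is the conditional form of DDP used in the calculations of [1]. It is an instance of Pufferfish privacy [3].

**Definition 2.** *The dependence coefficient $\rho_{ij}(w,a,b)$ is the total variation distance between the laws of $D_j$ under $P_a^w$ and $P_b^w$. With suprema over admissible triples, set*
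$$K_i=\sup\sum_j\rho_{ij},\qquad \rho^*_{ij}=\sup\rho_{ij}.$$
*The dependent sensitivity of an additive query is*
$$DS_i^Q=\sup\sum_j\big|\mathbb E_a\phi_j(D_j)-\mathbb E_b\phi_j(D_j)\big| .$$

Thus $\rho_{ii}=1$, and $K_i=1$ for independent tuples. Moreover,

$$DS_i^Q\le\sup\sum_j\rho_{ij}\Delta Q_j\le\min\Big\{K_i\,\Delta Q,\ \sum_j\rho_{ij}^*\Delta Q_j\Big\}.\tag{2}$$

For binary tuples, $\rho_{ij}$ is the large-noise limit of the coefficient that [1, Eq. 14] defines through likelihood ratios. Note that $K_i$ involves only pairs containing user $i$. The other users may be arbitrarily dependent on one another.

## IV. Inference Attack: Pairwise Calibration for General Queries

We first show that accounting for side information does not rescue rule (1) for all queries.

**Theorem 1.** *For all $\epsilon,\eta,\Lambda>0$ there are a prior on binary tuples and a scalar query $Q$ with $\Delta Q\le1$ such that:*

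1. *$K_i\le1+\eta$ for every user $i$;*
2. *$Q(D)+\mathrm{Lap}(1/\epsilon)$ is not $\Lambda$-DDP for user 1, even with no side information;*
3. *the means of $Q$ given the two values of $D_1$ differ by more than $\Lambda$.*

The construction stores weak evidence about $D_1$ at many levels of a tree of parities. Side information can expose, in effect, only a bounded number of levels to pairwise tests at once. The query reads all of them. The proof is in Appendix A.

Hence Theorem 9 of [1] cannot be repaired by using these coefficients and enlarging the noise by a constant factor.

## V. Gaussian Dependent Differential Privacy

We adapt Gaussian differential privacy [10]. For a standard normal $Z$, let

$$\delta_\mu(\lambda)=\mathbb E\big(e^{\mu Z-\mu^2/2}-\lambda\big)_+ .$$

**Definition 3.** *A mechanism is $\mu$-Gaussian DDP ($\mu$-GDDP) for user $i$ if*
$$\Pr\nolimits_a[\mathcal A(D)\in S]-\lambda\Pr\nolimits_b[\mathcal A(D)\in S]\le\delta_\mu(\lambda)$$
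*for all admissible triples, all events $S$ and all $\lambda>0$.*

Equivalently, testing $D_i=a$ against $D_i=b$ from the output is at least as hard as testing $N(\mu,1)$ against $N(0,1)$. This implies $\big(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,\delta\big)$-DDP for every $\delta\in(0,1)$.

In a *Gaussian protocol*, an analyst interacts with the curator for $T$ rounds. In round $k$ she uses the earlier answers to choose an additive query $Q_k$ and a scale $\sigma_k>0$. She receives $Q_k(D)+N(0,\sigma_k^2I)$.

**Theorem 2 (Main theorem).** *Let $P$ be any prior. Suppose that, along every transcript of a Gaussian protocol,*
$$\sum_{k=1}^T\big(DS_i^{Q_k}/\sigma_k\big)^2\le\mu^2 .$$
*Then the transcript is $\mu$-GDDP for user $i$.*

The theorem converts ordinary privacy budgets directly.

**Corollary 1.** *Consider a Gaussian protocol under any prior.*

1. *If $\sum_k(\Delta Q_k/\sigma_k)^2\le\mu_0^2$ along every transcript, it is $K_i\mu_0$-GDDP for user $i$.*
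2. *If $\sum_k(\Delta Q_{k,j}/\sigma_k)^2\le\mu_j^2$ for each user $j$ along every transcript, it is $\big(\sum_j\rho_{ij}^*\mu_j\big)$-GDDP for user $i$.*

*Here $\Delta Q_k$ is the sensitivity of $Q_k$, and $\Delta Q_{k,j}$ is its sensitivity in tuple $j$.*

*Proof:* Use (2), together with Minkowski's inequality for the second part. ■

## VI. Mechanism Design for DDP

### A. Baseline: A Fixed Division of the Noise

This subsection is motivation only. Gaussian noise of variance 1 is a sum of independent pieces with variances $\alpha_j$, where $\sum_j\alpha_j=1$. Imagine adding piece $j$ to $\phi_j(D_j)$ and showing the adversary all $n$ results. It can recover the real answer by adding them.

Let $u_j=\mathbb E_a\phi_j-\mathbb E_b\phi_j$. To first order, the squared signal-to-noise ratio for testing $a$ against $b$ is $\sum_j|u_j|^2/\alpha_j$. Choosing $\alpha_j\propto|u_j|$ makes it $(\sum_j|u_j|)^2$, as rule (1) predicts.

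The first-order calculation fails because weakly dependent tuples receive little noise. The adversary learns them, and this can make other tuples strongly dependent on $D_i$, as in Example 1.

### B. Adaptive Division of the Noise

We therefore reveal the observations continuously and recompute the shares at every instant. What the adversary has seen is always side information on individual tuples, so Definition 2 continues to apply.

**Lemma 1.** *Fix an additive query $Q$, an admissible triple $(w,a,b)$ and $\mu>DS_i^Q$. There are a filtration $(\mathcal F_t)_{0\le t\le1}$, an adapted process $Y$, and a probability measure $\mathbb W^x$ for each database $x$, with the following properties.*

*(a) Under $\mathbb W^x$, the process $Y_t-tQ(x)$ is a standard Brownian motion in $\mathbb R^d$.*

*(b) On $\mathcal F_t$, the measure $\mathbb W^x$ has a positive density of the form $\prod_jw_{j,t}(x_j)$, relative to a measure that does not depend on $x$.*

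*(c) Let $\mathbb P_a=\sum_xP_a^w(x)\mathbb W^x$, and define $\mathbb P_b$ likewise. Let $\ell_t=\ln(d\mathbb P_a/d\mathbb P_b)$ on $\mathcal F_t$. There is an adapted process $r_t\in[0,\mu^2]$ such that $\ell_t-\frac12\int_0^tr$ is a $\mathbb P_a$-martingale and $\ell_t+\frac12\int_0^tr$ is a $\mathbb P_b$-martingale. Both are continuous, start at 0, and have quadratic variation $\int_0^tr$.*

*Proof:* Choose $\gamma>0$ with $DS_i^Q+n\gamma\le\mu$. For $h\in(\mathbb R^d)^n$ and $q\in\mathbb R^n$, consider the additional side information

$$w_j^{h,q}(x_j)=\exp\big(h_j\cdot\phi_j(x_j)-\tfrac12q_j|\phi_j(x_j)|^2\big).$$

Let $m_j^a$ and $m_j^b$ be the means of $\phi_j(D_j)$ under the two hypotheses, with side information $w\,w^{h,q}$. Define

$$u_j=m_j^a-m_j^b,\qquad c_j=\sqrt{|u_j|^2+\gamma^2},\qquad \alpha_j=\frac{c_j}{\sum_lc_l}.$$

Definition 2 gives $\sum_lc_l\le\mu$ for all $(h,q)$, so $\alpha_j\ge\gamma/\mu$. The derivatives of the means in $(h,q)$ are covariances of bounded variables. Hence $\alpha_j^{-1/2}$ and $\alpha_j^{-1}$ are bounded Lipschitz functions of $(h,q)$.

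Let $B_1,\dots,B_n$ be independent standard Brownian motions in $\mathbb R^d$ under a measure $\mathbb W$, and let $\mathcal F_t$ be their filtration. Starting from zero, solve

$$dh_j=\alpha_j^{-1/2}\,dB_j,\qquad dq_j=\alpha_j^{-1}\,dt,\qquad dY=\sum_j\alpha_j^{1/2}\,dB_j .$$

Put $w_{j,t}=w_j^{h(t),q(t)}$ and $L_t(x)=\prod_jw_{j,t}(x_j)$. Then $L_t(x)$ is the stochastic exponential of $\sum_j\int\alpha_j^{-1/2}\phi_j(x_j)\cdot dB_j$. The integrands are bounded, so it is a martingale. Define $\mathbb W^x=L_1(x)\mathbb W$. This gives (b).

By Girsanov's theorem, the processes $B_j^x=B_j-\int\alpha_j^{-1/2}\phi_j(x_j)\,dt$ are independent Brownian motions under $\mathbb W^x$. In terms of them,

$$dY=Q(x)\,dt+\sum_j\alpha_j^{1/2}\,dB_j^x .$$

Since $\sum_j\alpha_j=1$, Lévy's characterization gives (a).

For (c), let $M_t^a=\sum_xP_a^w(x)L_t(x)$ be the density of $\mathbb P_a$. It satisfies $dM^a=M^a\sum_j\alpha_j^{-1/2}m_j^a\cdot dB_j$, and similarly for $b$. Itô's formula gives

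$$d\ell=\sum_j\alpha_j^{-1/2}u_j\cdot dB_j-\frac12\sum_j\frac{u_j\cdot(m_j^a+m_j^b)}{\alpha_j}\,dt .$$

Set $r=\sum_j|u_j|^2/\alpha_j$. By Girsanov's theorem, $B_j$ has drift $\alpha_j^{-1/2}m_j^a$ under $\mathbb P_a$ and drift $\alpha_j^{-1/2}m_j^b$ under $\mathbb P_b$. Thus $\ell$ has drift $r/2$ and $-r/2$ respectively, and its quadratic variation grows at rate $r$. Finally,

$$r\le\sum_j\frac{c_j^2}{\alpha_j}=\Big(\sum_jc_j\Big)^2\le\mu^2.\qquad■$$

*Proof of Theorem 2:* By averaging, we may fix the analyst's random coins. We induct on $T$, simultaneously for all admissible triples, all budgets and all $\lambda$. The case $T=0$ holds because $\delta_\mu(\lambda)\ge(1-\lambda)_+$.

Let $\kappa=DS_i^{Q_1}/\sigma_1$ and $\mu'=\sqrt{\mu^2-\kappa^2}$. Take any $\mu_1>\kappa$, and apply Lemma 1 to $Q_1/\sigma_1$ with parameter $\mu_1$. By (a), the first answer may be generated as $\sigma_1Y_1$.

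Condition on $\mathcal F_1$. By (b), the conditional laws of the database are $P_a^{w'}$ and $P_b^{w'}$, where $w_j'=w_jw_{j,1}$. This is another admissible triple. The remaining rounds use fresh noise and form a protocol with budget $\mu'$. With $R=e^{\ell_1}$, the induction hypothesis gives, for any set $S$ of transcripts,

$$\begin{aligned}
\Pr\nolimits_a[S]-\lambda\Pr\nolimits_b[S]
&=\mathbb E_b\big[R\Pr\nolimits_a[S\mid\mathcal F_1]-\lambda\Pr\nolimits_b[S\mid\mathcal F_1]\big]\\
&\le\mathbb E_b\big[R\,\delta_{\mu'}(\lambda/R)\big]=\mathbb E_b\,\psi(R).
\end{aligned}$$

Here $\psi(z)=\mathbb E(ze^{\mu'Z-\mu'^2/2}-\lambda)_+$, which is convex.

By (c) and the time-change theorem, under $\mathbb P_b$ we can write $R=e^{\beta_\tau-\tau/2}$. Here $\beta$ is a Brownian motion, possibly on an enlarged space, and $\tau=\int_0^1r\le\mu_1^2$ is a stopping time. The process $\psi(e^{\beta_t-t/2})$ is a submartingale, so

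$$\mathbb E_b\,\psi(R)\le\mathbb E\,\psi\big(e^{\mu_1Z-\mu_1^2/2}\big)=\delta_{\sqrt{\mu_1^2+\mu'^2}}(\lambda).$$

Letting $\mu_1\downarrow\kappa$ completes the induction. ■

### C. Utility Guarantees and Optimality

**Theorem 3.** *Fix any prior and any user $i$.*

1. *The factor $K_i$ in part 1 of Corollary 1 cannot be replaced by a smaller one.*
2. *For every $\kappa\in(0,K_i)$ there is a counting query with the following property. If an unbiased $\mu$-GDDP mechanism for it has variance at most $v$ on every database, then*
$$v\ge\frac{\kappa^2}{e^{\mu^2}-1}-\frac{n^2}4 .$$

Theorem 2 achieves $v=K_i^2/\mu^2$ for every counting query. So as $\mu\to0$, no unbiased mechanism has a better leading constant, even one designed for this particular prior.

*Proof:* Choose an admissible triple with $\sum_j\rho_{ij}>\kappa$. Let $\phi_j$ be the indicator of the values of $D_j$ that are more likely under $a$ than under $b$. Then $\Delta Q\le1$, $0\le Q\le n$, and $\mathbb E_aQ-\mathbb E_bQ=\sum_j\rho_{ij}$.

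For part 1, consider the event that $Q+N(0,\sigma^2)$ is positive. As $\sigma\to\infty$, its probabilities under the two hypotheses differ by

$$\frac{\mathbb E_aQ-\mathbb E_bQ}{\sigma\sqrt{2\pi}}+O(\sigma^{-3}).$$

Since $\delta_{\kappa/\sigma}(1)\le\kappa/(\sigma\sqrt{2\pi})$, the release is not $(\kappa/\sigma)$-GDDP for large $\sigma$.

For part 2, letting $\lambda\to\infty$ in Definition 3 shows that the output has a likelihood ratio $R$. Then

$$\mathbb E_bR^2=2\int_0^\infty\mathbb E_b(R-\lambda)_+\,d\lambda\le2\int_0^\infty\delta_\mu(\lambda)\,d\lambda=e^{\mu^2}.$$

By unbiasedness and Cauchy–Schwarz, $\kappa^2\le\mathrm{Cov}_b(R,\mathcal A)^2\le(e^{\mu^2}-1)(v+n^2/4)$. ■

The argument for part 1 applies to any scalar query. Together with part 3 of Theorem 1, it shows that additivity cannot be dropped from Corollary 1, even at the cost of a constant factor.

### D. A Mechanism for Pure DDP

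Let $\zeta\in\mathbb R^d$ have density proportional to $(1+|z|/\sqrt d)^{-(2d+2)}$.

**Theorem 4.** *Let $P$ be any prior, let $Q$ be an additive query in $\mathbb R^d$, and let $0<\epsilon\le1$. Take $\Delta>0$ with $\Delta\ge DS_i^Q$, and set $\sigma=20\sqrt d\,\Delta/\epsilon$. With independent noise terms, the mechanism*
$$\mathcal A(D)=Q(D)+N(0,\sigma^2I)+\sigma\zeta$$
*is $\epsilon$-DDP for user $i$. It is unbiased, and its root-mean-square error is less than $29\,d\Delta/\epsilon$.*

The order $d\Delta/\epsilon$ is necessary already for ordinary pure DP on large databases [22]. The proof is in Appendix B.

### E. Arbitrary Mechanisms

Although Theorem 1 excludes a linear bound, pairwise coefficients still control every DP mechanism.

**Theorem 5.** *Let $P$ be any prior, $0<\epsilon\le1$ and $0\le\delta<1$. Every $\epsilon$-DP mechanism is $(\epsilon',\delta)$-DDP for user $i$, where*
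$$\epsilon'=1000\,K_i\sqrt\epsilon\,\ln\Big(2+\frac{K_i}{\sqrt\epsilon}+\min\Big\{n,\frac{\ln(1/\delta)}\epsilon\Big\}\Big).$$

For $\delta>0$ this is bounded independently of $n$. For $\delta=0$, Theorem 1 shows that some growth with $n$ is unavoidable. The proof is in Appendix C.

## VII. Evaluation on Concrete Models

### A. Social Networks

Consider an Ising model on $\{\pm1\}^n$ with nonnegative couplings and finite fields, on any graph and at any temperature. Side information changes the fields, and can cancel them.

Ding, Song and Sun [15, Theorem 1.1] prove that $\mathbb E[D_j\mid D_i=1]-\mathbb E[D_j\mid D_i=-1]$ is largest when all fields vanish. This difference is nonnegative by the FKG inequality. Writing $\mathbb E_0$ for expectation at zero field, we obtain

$$K_i=\sum_j\mathbb E_0[D_iD_j].$$

The exact price of dependence is therefore the zero-field susceptibility at user $i$.

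### B. Time Series

A symmetric binary Markov chain with switching probability $p\in(0,1/2]$ is such a model. Here

$$K_i=\sum_j(1-2p)^{|i-j|}\le\frac{1-p}{p}.$$

For $p=0.1$, multiplying the noise by 9 makes any Gaussian protocol meet its original budget against our adversary. This holds for any length of series and any number of rounds.

### C. Comparison with Wasserstein Calibration

Appendix A also gives priors with $K_1\le2$ for which the two conditional laws of a plain count are arbitrarily far apart in $W_1$, and hence in every $W_p$. On these priors, Theorems 2 and 4 use bounded noise. Any noise scale proportional to a Wasserstein distance is unbounded.

## VIII. Related Work

Kifer and Machanavajjhala [3] introduced Pufferfish privacy. Yang, Sato and Nakagawa [4] studied adversaries who know arbitrary subsets of the tuples. The proposal to add up pairwise coefficients is due to Liu, Chakraborty and Mittal [1].

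Song, Wang and Chaudhuri [5] calibrate noise to $W_\infty$ or to a Markov quilt. Pierquin et al. [6] and Ding, Yang and Zhang [7] relax the transport condition for Rényi privacy, and [6] also uses heavy-tailed noise. Calibration through means is known when the conditional laws are translates of one another [11], and there are specialized results for Gaussian and Gaussian-mixture priors [12]. Bai et al. [8] obtain composable mechanisms from a user's joint influence on all but a given number of tuples. Theorem 2 needs only means of single tuples under side information, and places no condition on the shape of the laws.

Ghosh and Kleinberg [9] are closest in aim. They determine the worst leakage of DP for positively affiliated binary priors. They also prove a linear bound when a Dobrushin-type influence matrix has norm below 1, and observe that pairwise independence does not prevent leakage. Their linear bound covers all DP mechanisms. Our results need neither affiliation nor a threshold on the strength of dependence, and Theorem 1 persists under all side information.

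For bits, $K_i$ is a row sum of the influence matrix of Anari, Liu and Oveis Gharan [13], including the diagonal and maximized over external fields. Bounds on such sums, developed for sampling algorithms [14], now give privacy guarantees.

The process in Lemma 1 is a form of Eldan's stochastic localization [16], viewed as a sequence of Gaussian observations [17]. Dividing Gaussian noise among summands is familiar from distributed DP [18] and from the proof of the entropy power inequality [19]. The step we believe to be new is to steer the division by the current dependence coefficients while keeping the law of the sum fixed. The choice of a favorable coordinate in Appendix C is inspired by the induction of Feder and Mihail [20].

## IX. Discussions and Limitations

- The proofs of Theorems 2 and 4 never use that the two hypotheses concern a single tuple. They apply to any Pufferfish pair of secrets. For a family of priors, take the largest dependent sensitivity.
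- The curator needs an upper bound on $DS_i^Q$, and we give no general algorithm for computing one. Underestimating it by some factor increases the bound on $\mu$ by only that factor.
- The optimality in Theorem 3 is witnessed by small budgets. At a fixed budget, a particular prior or query may need less noise.
- We do not prove amplification by subsampling. We also leave open whether plain Laplace noise suffices in Theorem 4, and whether the square root in Theorem 5 is optimal.
- The attack in Theorem 1 uses very large databases and very rare outputs. It is an obstruction to proofs, not a practical attack.

## X. Conclusion

Once side information is included, the pairwise calibration proposed in [1] is valid and has the optimal constant for Gaussian protocols under every prior. It composes adaptively, and it yields pure privacy with error of optimal order. For general queries the linear rule fails, but a square-root bound remains.

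## Appendix

### A. Proof of Theorem 1

Bits take values $\pm1$, and $\mathbb E$ denotes the uniform average. The symbols $c,C,C',C_0$ denote positive absolute constants.

We identify a function $g$ of bits with its multilinear extension. Under the product measure with means $m_j$ and variances $v_j=1-m_j^2$, we have $\mathrm{Cov}_m(g,x_j)=v_j\,\partial_jg(m)$. Define

$$\|g\|_*=\sup_m\sum_j|\mathrm{Cov}_m(g,x_j)| .$$

**Step 1: one block.** *For every $R$ there are $B\ge2$ and functions $f,g$ of $B$ bits such that $\Delta f\le1$, $|g|\le\pi$, $\mathbb Eg=0$, $\mathbb E[fg]\ge R$, and*

$$|\partial_lg(m)|\le\frac{C}{1+\sum_jv_j}\quad\text{for all }l\text{ and }m.\tag{3}$$

Let $\omega_k=2\pi3^{-k}$ for $1\le k\le L$. With $S=\sum_jx_j$, set

$$g=\sum_k\omega_k\sin(\omega_kS).$$

This function is odd and bounded by $\pi$. The extension of $e^{\mathrm i\omega S}$ is $\prod_j(\cos\omega+\mathrm im_j\sin\omega)$, whose factors have squared modulus $1-v_j\sin^2\omega$. Also $\sin^2\omega_k\ge\omega_k^2/6$. With $V=\sum_jv_j$, it follows that

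$$|\partial_lg|\le e^{1/2}\sum_k\omega_k^2e^{-V\omega_k^2/12}.$$

Since the $\omega_k$ form a geometric sequence, this gives (3) with $C$ independent of $L$.

To construct $f$, consider the following function on $\mathbb Z/3^L\mathbb Z$:

$$T(s)=\sum_k\frac{\omega_k}{2\sin(\omega_k/2)}\cos\big(\omega_k(s+\tfrac12)\big).$$

It has mean zero, its coefficients lie in $[1,2]$, and $T(s-1)-T(s)=g(s)$. Orthogonality gives $\operatorname{avg}T^2\ge L/2$.

We also have $\operatorname{avg}T^4=O(L^2)$. To see this, count quadruples of terms $\pm3^e$, with $0\le e<L$, that sum to zero modulo $3^L$. The smallest exponent must occur twice. After that exponent and one further term are chosen, the last term is determined, up to a bounded number of choices of signs and positions.

Hölder's inequality now gives $\operatorname{avg}|T|\ge c\sqrt L$. Define a periodic function $f$ by

$$f(s+1)-f(s)=\tfrac14\big(\operatorname{sgn}T(s)-\operatorname{avg}\operatorname{sgn}T\big).$$

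Its increments are at most $1/2$ in absolute value, so $f(S)$ has sensitivity at most 1. Summation by parts gives $\operatorname{avg}(fg)=\frac14\operatorname{avg}|T|$. As $B\to\infty$, the sum $S$ becomes uniform modulo the odd number $3^L$. Taking $L$ large and then $B$ large proves the claim.

**Step 2: stacking blocks.** Place a bit at each node of a complete $B$-ary tree of height $H$. Let $y_u$ be the product of the bits in the subtree of $u$. The map $x\mapsto y$ is a bijection, so the $y_u$ are independent and uniform under the uniform measure.

For an internal node $u$, let $f_u$ and $g_u$ be $f$ and $g$ applied to the $y$-values of its children. Set

$$F=\frac1H\sum_uf_u,\qquad G=\sum_uB^{-\operatorname{depth}(u)}g_u .$$

Flipping a bit changes one input of at most $H$ functions $f_u$, so $\Delta F\le1$. Independence gives $\mathbb EG=0$, $\mathbb E[FG]=\mathbb E[fg]$, and

$$J:=\frac{\mathbb E[Ge^{\epsilon F}]}{\mathbb E[e^{\epsilon F}]}=H\,\frac{\mathbb E[ge^{\epsilon f/H}]}{\mathbb E[e^{\epsilon f/H}]}\longrightarrow\epsilon\,\mathbb E[fg]\quad\text{as }H\to\infty.$$

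Fix $H$ with $J\ge\epsilon R/2$.

We claim that $\|G\|_*\le C_0$. Fix a product measure. Let $W_u$ be the sum of the variances of the bits in the subtree of $u$, and put $z_u=e^{-W_u/4}$. For any node $u'$,

$$\mathrm{Var}(y_{u'})\ge1-z_{u'},\qquad \sum_jv_j|\partial_jy_{u'}|\le W_{u'}e^{-(W_{u'}-1)/2}\le7z_{u'}(1-z_{u'}).$$

Let $\bar z$ be the average of $z_{u'}$ over the children $u'$ of $u$, and let $t=B(1-\bar z)$. The children's $y$-values are independent. The chain rule, (3) and the concavity of $z(1-z)$ therefore give

$$\sum_j|\mathrm{Cov}_m(g_u,x_j)|\le C'\,\frac{\bar z\,t}{1+t}.$$

On the other hand, $z_u\le\prod_{u'}z_{u'}\le\bar z^B\le\bar ze^{-t/2}$. Hence $\bar z-z_u\ge\bar zt/(2+t)$, and the last display is at most $2C'(\bar z-z_u)$.

Multiply by $B^{-\operatorname{depth}(u)}$ and sum over $u$. The sum telescopes over the levels of the tree and is at most $2C'$. This proves the claim.

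**Step 3: the prior.** Let $D_1$ be a fair sign. Given $D_1$, take $N$ independent copies of the tree, each with density $1+\theta D_1G$ relative to the uniform measure. Here $\theta=\eta/(2C_0N)$, and $N$ is large enough that $\theta|G|\le1/2$.

Side information replaces the uniform measure on each copy by a product measure with some means $m$. For a bit $j$ of that copy,

$$\rho_{1j}=\frac{\theta\,|\mathrm{Cov}_m(G,x_j)|}{1-\theta^2G(m)^2}.$$

Thus $K_1\le1+2N\theta C_0=1+\eta$.

Now take any other bit $i$. Changing its value multiplies the conditional law of the remaining tuples by a factor $1+O(\theta)$. The implied constant depends on the tree, but not on $N$ or on the side information. So $\rho_{ij}=O(\theta)$ when $j=1$, and when $j\neq i$ lies in the same copy as $i$.

A bit $j$ in another copy is independent of bit $i$ given $D_1$. Hence $\rho_{ij}=O(\theta)\rho_{1j}$, where $\rho_{1j}$ is evaluated with $w_1\equiv1$. Summing over $j$ gives $K_i\le1+O(\theta)$, which is at most $1+\eta$ for large $N$.

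Let $Q$ be the sum of $F$ over the copies, so $\Delta Q\le1$. Its conditional means differ by $2N\theta\,\mathbb E[FG]\ge\eta R/C_0$.

On a database $x$, the event $Q(x)+\mathrm{Lap}(1/\epsilon)\ge\max Q$ has probability proportional to $e^{\epsilon Q(x)}$. Its log-likelihood ratio for $D_1=1$ against $D_1=-1$ is therefore

$$N\ln\frac{1+\theta J}{1-\theta J}\ge2N\theta J\ge\frac{\eta\epsilon R}{2C_0}.$$

Taking $R$ large proves the theorem. ■

*The example of Section VII-C.* Use a single block with density $1+\theta D_1g$, where $\theta$ is a small absolute constant. By (3), $K_1\le2$. The function $f$ is a 1-Lipschitz function of $S$, and its conditional means differ by at least $2\theta R$. So the conditional laws of $S$ are at $W_1$-distance at least $2\theta R$.

### B. Proof of Theorem 4

The variable $|\zeta|/\sqrt d$ has density proportional to $r^{d-1}(1+r)^{-2d-2}$. A beta integral shows that its second moment is 1. The root-mean-square error is thus $\sigma\sqrt{2d}<29\,d\Delta/\epsilon$.

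For privacy, apply Lemma 1 to $Q/\sigma$ with $\mu=\epsilon/(19\sqrt d)$. The rescaled output is $Y_1+\zeta$. Fix an output $y$, and let $k$ be the density of $\zeta$ evaluated at $y-Y_1$. The two output densities at $y$ are $\mathbb E_ak$ and $\mathbb E_bk$.

Let $\nu=k\,\mathbb P_a/\mathbb E_ak$. Jensen's inequality gives

$$\ln\frac{\mathbb E_ak}{\mathbb E_bk}=-\ln\mathbb E_\nu e^{-\ell_1}\le\mathbb E_\nu\ell_1=\sum_{s=1/2,\,1/4,\dots}\mathbb E_\nu[\ell_{2s}-\ell_s].\tag{4}$$

The last equality holds because $\nu$ has bounded density and $\ell_s\to0$ in $L^1(\mathbb P_a)$.

**One time scale.** By Lemma 1(c), for $\lambda>0$,

$$\ln\mathbb E_a\big[e^{\lambda(\ell_{2s}-\ell_s)}\mid\mathcal F_s\big]\le\tfrac12\lambda(\lambda+1)\mu^2s .$$

Let $H_s=\mathbb E_\nu\ln\big(k/\mathbb E_a[k\mid\mathcal F_s]\big)$. This is the conditional relative entropy of $\nu$ with respect to $\mathbb P_a$ given $\mathcal F_s$.

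Apply the entropy inequality $\mathbb E_\nu X\le\mathrm{KL}(\nu\|\mathbb P_a)+\ln\mathbb E_ae^X$ conditionally on $\mathcal F_s$, with $X=\lambda(\ell_{2s}-\ell_s)$. Averaging under $\nu$ and optimizing $\lambda$ yields

$$\mathbb E_\nu[\ell_{2s}-\ell_s]\le\tfrac12\mu^2s+\mu\sqrt{2sH_s}.\tag{5}$$

**Bounding $H_s$.** Under $\mathbb P_a$, let $Y'$ be a conditionally independent copy of $Y_1$ given $\mathcal F_s$. Let $k'$ be the corresponding value of $k$. Two applications of Jensen's inequality give

$$H_s\le\ln\frac{\mathbb E_a[k^2/k']}{\mathbb E_ak}.$$

Put $U=Y_s/s-Y_1$ and $U'=Y_s/s-Y'$. By Lemma 1(a), $U\sim N(0,(1/s-1)I)$, and $U$ is independent of $Y_1$. The pair $(Y',U')$ has the same law as $(Y_1,U)$.

Define $A=(1+2|U|/\sqrt d)^{2d+2}$, and define $A'$ from $U'$ in the same way. Since $|Y_1-Y'|\le2\max(|U|,|U'|)$, the form of the density gives $k/k'\le\max(A,A')$.

If $A\ge A'$, then $k^2/k'\le kA\le kA^2$. Otherwise $k^2/k'\le k'A'^2$. By independence,

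$$\mathbb E_a[k^2/k']\le2\,\mathbb E_a[k]\ \mathbb E[A^2].$$

A standard Gaussian vector $Z$ in $\mathbb R^d$ satisfies

$$\mathbb E|Z|^{4d+4}=\prod_{l=0}^{2d+1}(d+2l)\le(9d)^{2d+2}.$$

Minkowski's inequality then gives $\mathbb E[A^2]\le(49/s)^{2d+2}$. Therefore $H_s\le4d\ln(100/s)$.

**Summing the scales.** By (4) and (5), the log-ratio of the output densities is at most

$$\frac{\mu^2}2+\mu\sqrt{8d}\sum_{m\ge1}2^{-m/2}\sqrt{\ln100+m\ln2}.$$

The weights $2^{-m/2}$ sum to $1+\sqrt2$, and the weighted mean of $m$ is $2+\sqrt2$. By concavity, the series is at most $6.38$. The whole expression is therefore at most $19\sqrt d\,\mu=\epsilon$. ■

### C. Proof of Theorem 5

Write $K=K_i\ge1$. Fix an event $S$ and let $p(x)=\Pr[\mathcal A(x)\in S]$. By DP, either $p\equiv0$ or $p>0$ everywhere, and we may assume the latter. Then $f=\ln p$ is $\epsilon$-Lipschitz in Hamming distance.

Let $\mathcal C$ be the closure of the set of pairs $(P_a^w,P_b^w)$ arising from admissible triples. It is compact, and it is closed under multiplying both laws by a positive function of one tuple and normalizing. For every pair in $\mathcal C$, the total variation distances between the marginals sum to at most $K$.

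For $(\pi,\pi')\in\mathcal C$, let $\nu\propto p\pi$ and define:

- $G=\ln(\mathbb E_\pi p/\mathbb E_{\pi'}p)$;
- $H=\mathrm{KL}(\nu\|\pi)$;
- $V$, the expected Hamming distance between two independent samples from $\nu$;
- $L$, the expected Hamming distance between independent samples from $\nu$ and $\pi$.

All four are continuous on $\mathcal C$. We have $\ln\mathbb E_\pi p=\mathbb E_\nu f-H$. Jensen's inequality then gives $G\le\mathbb E_\nu f-\mathbb E_{\pi'}f$ and $H\le\mathbb E_\nu f-\mathbb E_\pi f$. Using the Lipschitz bound and the triangle inequality,

$$G\le\epsilon(L+K),\qquad H\le\epsilon L,\qquad V\le2L.\tag{6}$$

Let $M$ be the argument of the logarithm in the theorem. Define

$$\varphi(z)=\ln\frac{M(1+z)}{M+z},\qquad U(V,H)=400K\sqrt\epsilon\,\Big[\varphi\Big(V+\frac H\epsilon\Big)+\frac H{\epsilon M}\Big].$$

The function $U$ is nonnegative, concave, and increasing in each argument.

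**Claim.** *$G\le U+2K\sqrt\epsilon$ on $\mathcal C$.*

The claim implies the theorem. There is nothing to prove if $\mathbb E_\pi p\le\delta$. Otherwise $H\le\ln(1/\mathbb E_\pi p)\le\ln(1/\delta)$, and also $H\le\epsilon n$ by (6). Hence $H\le\epsilon M$. Since $\varphi\le\ln M$, we get $G\le K\sqrt\epsilon\,(400\ln M+402)\le\epsilon'$.

*Proof of the claim:* Suppose that $G-U$ has a maximum greater than $2K\sqrt\epsilon$, attained at $(\pi,\pi')$. By (6), $L>K/\sqrt\epsilon\ge1$.

For each indicator $\xi=\mathbf 1[x_j=c]$, put

$$v=\mathrm{Var}_\nu\,\xi,\qquad e=|\mathbb E_\nu\xi-\mathbb E_\pi\xi|,\qquad u=|\mathbb E_\pi\xi-\mathbb E_{\pi'}\xi| .$$

Summing over all such indicators gives $\sum v=V$, $\sum(v+e)\ge L$ and $\sum u\le2K$. Let $r=K/L\le1$. Then some indicator $\xi$ has $v+e>0$ and $u\le2r(v+e)$. Fix it.

For small $h>0$, observe a sign $\beta$ with likelihood $(1+h\beta\xi)/2$. Conditioning both laws on $\beta$ gives a pair in $\mathcal C$, with values $G_\beta,H_\beta,V_\beta$. Let $\nu'\propto p\pi'$, and write $\pi(\beta)$ for the probability of the observation under $\pi$, and likewise for the other laws. Bayes' rule gives

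$$G-G_\beta=\ln\frac{\pi(\beta)}{\pi'(\beta)}-\ln\frac{\nu(\beta)}{\nu'(\beta)} .$$

Average over $\beta$ under $\nu$. The last logarithm has nonnegative mean. Expanding the first in $h$ gives

$$G-\mathbb EG_\beta\le h^2(ue+u^2/2)+O(h^3).$$

The chain rule for relative entropy and the law of total variance give

$$H-\mathbb EH_\beta=h^2e^2/2+O(h^3),\qquad V-\mathbb EV_\beta\ge h^2v^2 .$$

By maximality, $U-\mathbb E\,U(V_\beta,H_\beta)\le G-\mathbb EG_\beta$. Using the concavity of $U$ and letting $h\to0$, we find

$$\partial_VU\,v^2+\tfrac12\partial_HU\,e^2\le ue+u^2/2.\tag{7}$$

Define $\theta$ by $1/\theta=(K/\sqrt\epsilon)(1/L+1/M)$. Then $\theta\ge1/2$ and $r\le1/\theta$. The right side of (7) is at most

$$2rve+6re^2+4r^2v^2\le9r^2\theta v^2+7e^2/\theta .$$

For the left side, (6) gives $z:=V+H/\epsilon\le3L$. Therefore

$$\varphi'(z)=\frac{M-1}{(1+z)(M+z)}\ge\frac M{24L(M+L)}\ge\frac1{24}\Big(\frac1L-\frac1M\Big).$$

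It follows that $\partial_VU\ge\frac{400}{24}r^2\theta$ and $\partial_HU\ge\frac{400}{24}\cdot\frac1\theta$. So the left side of (7) is at least $16r^2\theta v^2+8e^2/\theta$. Since $v+e>0$, this contradicts (7). ■
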